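# Accelerated Whole-Sequence Convergence of a Restarted Momentum Trust-Region Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Saavedra and Dalmau proved that the gradients of their momentum trust-region algorithm tend to zero, provided that the momentum always makes a uniformly acute angle with the negative gradient. We show that this hypothesis cannot simply be deleted, and we replace it by a restart test. Convergence then follows from their remaining assumptions.

The test also yields acceleration. Suppose in addition that the Hessian is Lipschitz continuous, that the model matrices are uniformly conditioned, slowly varying and suitably scaled, and that full model steps are taken when feasible. Then, for suitable fixed test constants, $\sum_k\|g_k\|^{7/4}<\infty$, and only $O(\epsilon^{-7/4})$ iterates of the entire run fail to be $\epsilon$-stationary. If the objective is also analytic or semialgebraic and the iterates are bounded, they converge and $\sum_k\|g_k\|^{3/4}<\infty$. If a Polyak–Łojasiewicz inequality holds, the asymptotic linear rate depends on the square root of the condition number. Each of these three conclusions fails for the classical method with the same models.

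## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth, bounded below and possibly nonconvex. A trust-region method approximately minimizes a quadratic model over a ball. It then compares the actual and predicted reductions to decide on the step and on the next radius. With a Lipschitz gradient and bounded model matrices, the gradients $g_k=\nabla f(x_k)$ tend to zero [20]. Reaching $\|g_k\|\le\epsilon$ takes $O(\epsilon^{-2})$ iterations, and this order is sharp [5].

Saavedra and Dalmau [19] build the model at a point shifted by Nesterov-type momentum, with the shift controlled by an Armijo condition. Their main theorem gives $g_k\to0$ under the additional hypothesis that the momentum vectors satisfy

$$-g_k^\top v_k\ge c_2\|g_k\|\|v_k\|>0\qquad\text{for all }k>0. \tag{2}$$

Their algorithm does not enforce (2), and their theorem gives no rate. They ask for a replacement of (2), for complexity bounds and for local rates.

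Acceleration is known for other nonconvex methods. With a Lipschitz gradient and Hessian, $\tilde O(\epsilon^{-7/4})$ gradients suffice to find an $\epsilon$-stationary point [4, 10]. Li and Lin [13] removed the logarithmic factors. Marumo and Takeda [14, 15] removed the need to know the smoothness constants and treated Hölder continuous Hessians. Hermant et al. [8] analyze a randomized momentum method. These results certify a selected point, such as an average of inner iterates. By a lower bound of Zhou [23], the exponent $7/4$ cannot be reduced for deterministic first-order methods in unrestricted dimension.

For definable functions and bounded iterates, gradient descent satisfies $\sum_k\|g_k\|<\infty$, and hence $\min_{i\le k}\|g_i\|=o(1/k)$ [1, 11]. Under a Polyak–Łojasiewicz inequality, the heavy-ball method is locally accelerated when it is tuned to the constant in that inequality [12]. Trust-region methods with unmodified Hessians and altered update rules attain $O(\epsilon^{-3/2})$ [7, 22], and have been accelerated on convex problems [9]. Our setting is that of [19]: positive definite models, which need not contain second derivatives, and the classical ratio test.

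Our contributions are the following.

- We give a restart rule for the momentum coefficient of [19] under which $g_k\to0$ without hypothesis (2). We also show that their theorem is false if (2) is only weakened to strict descent.
- For Lipschitz Hessians and the models of Assumption 8 below, we prove that the total number of iterates with $\|g_k\|>\epsilon$ is $O(\epsilon^{-7/4})$. The optimal order for finding one good point therefore bounds the number of all bad iterates. We also treat Hölder continuous Hessians.
- In the same setting, a Kurdyka–Łojasiewicz inequality gives convergence of the iterates and $\min_{i\le k}\|g_i\|=o(k^{-4/3})$. A Polyak–Łojasiewicz inequality gives an accelerated asymptotic linear rate.

All of these hold for one monotone algorithm. With adaptively scaled identity models, it uses no problem constant and no target accuracy. To our knowledge, the whole-sequence bound and the rate $o(k^{-4/3})$ are new for first-order methods as well.

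Section 2 states the algorithm, Section 3 contains the theorems and their proofs, and Section 4 gives the counterexamples.

## 2 The Algorithm

Unmarked norms are Euclidean or spectral. As in [19], write $f_k=f(x_k)$ and

$$\tilde x_{k+1}=x_k+\beta_kv_k,\qquad \tilde g_k=\nabla f(\tilde x_{k+1}),\qquad m_k(s)=f(\tilde x_{k+1})+\tilde g_k^\top s+\tfrac12s^\top B_ks,$$

where $B_k$ is symmetric positive definite. The step $s_k$ approximately minimizes $m_k$ on $\|s\|\le\Delta_k$. The ratio and the next radius are

$$\tilde\rho_k=\frac{f(\tilde x_{k+1})-f(\tilde x_{k+1}+s_k)}{m_k(0)-m_k(s_k)},\qquad
\Delta_{k+1}=\begin{cases}\Delta_k/\eta,&\tilde\rho_k<r_1,\\ \Delta_k,&r_1\le\tilde\rho_k\le r_2,\\ \min\{\eta\Delta_k,\Delta_+\},&\tilde\rho_k>r_2.\end{cases} \tag{3}$$

The new ingredient is the choice of $\beta_{k+1}$. Let $j$ count the accepted steps since the last restart, and let $G$ be the gradient norm at that restart. After an accepted step we try the displacement $d=\frac{j}{j+2}v_{k+1}$. It must satisfy the length and Armijo conditions

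$$\|d\|<\Delta_k,\qquad f(x_{k+1}+d)\le f_{k+1}+w\,g_{k+1}^\top d, \tag{4}$$

and the test

$$-\nabla f(z)^\top d\ge\gamma G\|d\|,\qquad \|\nabla f(z)\|\le G/\gamma\qquad\text{for }z\in\{x_{k+1},\,x_{k+1}+d\}. \tag{5}$$

If it does not, we restart with $\beta_{k+1}=0$.

**Algorithm 1** Restarted Momentum Trust-Region Algorithm.

**Require:** $x_0$, $\eta>1$, $w,\gamma\in(0,1)$, $0<r_0<r_1<\frac12\le r_2<1$, $0<\Delta_0\le\Delta_+<\infty$.

Set $k=j=0$, $v_0=0$, $\beta_0=0$ and $G=\|g_0\|$. While $g_k\ne0$:

1. Compute $\tilde x_{k+1}$, $s_k$ and $\tilde\rho_k$.
2. If $\tilde\rho_k\le r_0$, set $(x_{k+1},v_{k+1},\beta_{k+1})=(x_k,v_k,\beta_k)$ and go to step 5.
3. Set $x_{k+1}=\tilde x_{k+1}+s_k$, $v_{k+1}=\beta_kv_k+s_k$, $j\leftarrow j+1$ and $d=\frac j{j+2}v_{k+1}$.
4. If (4) and (5) hold, set $\beta_{k+1}=\frac j{j+2}$. Otherwise set $\beta_{k+1}=0$, $j\leftarrow0$ and $G\leftarrow\|g_{k+1}\|$.
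5. Update the radius by (3) and increase $k$.

We read the length restriction in [19] as a bound on the new displacement. The choices $r_0<r_1$ and $\Delta_+<\infty$ agree with the experiments there. An iteration needs at most two function values and two gradients.

Test (5) implies (2), with $c_2=\gamma^2$, whenever momentum is used. It is related to the function and gradient restarts of O'Donoghue and Candès [17], to restarts triggered by the gradient norm [16], and to restarts that keep conjugate gradient directions gradient-related [6].

## 3 Convergence analysis

We keep the first five assumptions of [19]. Their Assumption 6 is (2), which we do not impose.

**Assumption 1:** $\nabla f$ is Lipschitz continuous with constant $\nu_1$.

**Assumption 2:** $\|B_k\|\le\nu_2$ for all $k$.

**Assumption 3:** For some $c_1\in(0,1)$ and all $k$,
$$m_k(0)-m_k(s_k)\ge c_1\|\tilde g_k\|\min\{\Delta_k,\|\tilde g_k\|/\|B_k\|\}.$$

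**Assumption 4:** $\|s_k\|\le\Delta_k$ for all $k$.

**Assumption 5:** $F:=f(x_0)-\inf f$ is finite.

By (5), the value of $G$ at the start of iteration $k$ satisfies

$$\gamma G\le\|g_k\|\le G/\gamma,\qquad \gamma G\le\|\tilde g_k\|\le G/\gamma. \tag{6}$$

In particular $\tilde g_k\neq0$, so the ratio is well defined. Also, $f(\tilde x_{k+1})\le f_k$, and every accepted step strictly decreases $f$.

**Theorem 1.** *Under Assumptions 1–5, the sum of $\|g_k\|^2$ over the accepted iterations of Algorithm 1 is finite. Either the algorithm stops at a stationary point or $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* We show that the radius stays above a multiple of the gradient norm, as it does by construction for gradient-scaled radii; compare [18]. Put

$$\vartheta_k=\frac{\Delta_k}{\|\tilde g_k\|},\qquad \bar\vartheta=\min\Big\{\frac{c_1(1-r_2)}{\nu_1+\nu_2},\frac{\eta-1}{2\nu_1}\Big\}.$$

Assumptions 1 and 5 give $\|\tilde g_k\|\le\sqrt{2\nu_1F}$. By (4) and Assumption 4, $\|\tilde g_{k+1}\|\le\|\tilde g_k\|+2\nu_1\Delta_k$.

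Suppose $\vartheta_k\le\bar\vartheta$. The model error is at most $\frac12(\nu_1+\nu_2)\Delta_k^2$, and the predicted reduction is at least $c_1\|\tilde g_k\|\Delta_k$. Hence $\tilde\rho_k>r_2$. Since $\|\tilde g_{k+1}\|\le\eta\|\tilde g_k\|$, either $\vartheta_{k+1}\ge\vartheta_k$ or $\Delta_{k+1}=\Delta_+$.

If instead $\vartheta_k>\bar\vartheta$, then $1/\vartheta_{k+1}\le\eta(1/\bar\vartheta+2\nu_1)$. By induction,

$$\vartheta_k\ge\vartheta_*:=\min\Big\{\frac{\Delta_0}{\sqrt{2\nu_1F}},\frac1{\eta(1/\bar\vartheta+2\nu_1)}\Big\}.$$

As $\vartheta_*\le1/\nu_2$, an accepted iteration satisfies

$$f_k-f_{k+1}\ge r_0c_1\vartheta_*\|\tilde g_k\|^2\ge r_0c_1\vartheta_*\gamma^4\|g_k\|^2.$$

This proves summability. A rejection leaves $g_k$ unchanged and divides $\vartheta_k$ by $\eta$. Every run of rejections therefore ends with an accepted iteration that has the same gradient, and the limit follows. □

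For acceleration we need a smoother objective and some regularity of the models.

**Assumption 7:** $\|\nabla^2f(x)-\nabla^2f(y)\|\le\nu_3\|x-y\|^\alpha$ for all $x,y$, where $\alpha\in(0,1]$.

**Assumption 8:** The models have the form $B_k=\sigma_kM_k$, with $\sigma_0>0$ and

$$I\preceq M_k\preceq\chi I,\qquad\|M_{k+1}-M_k\|\le\nu_4\|\tilde x_{k+2}-\tilde x_{k+1}\|.$$

The *full step* $s_k=-B_k^{-1}\tilde g_k$ is taken whenever it lies in the trust region. One of the following rules is used throughout the run:

- **(A)** $\sigma_k=\sigma_0$ and $B_k\succeq\nabla^2f(\tilde x_{k+1})$;
- **(B)** $\sigma_{k+1}=2\sigma_k$ if $\|\nabla f(\tilde x_{k+1}+s_k)-\tilde g_k\|>\sigma_k\|s_k\|/32$, and $\sigma_{k+1}=\sigma_k$ otherwise.

Dogleg steps and exact sub-problem solutions meet the condition on $s_k$. For $\alpha=1$, rule (A) covers the convexified Hessian $\nabla^2f+\max\{0,\sigma_0-\lambda_{\min}(\nabla^2f)\}I$. Rule (B) with $M_k=I$ requires no prior information about $f$.

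Put $\bar\sigma=\sigma_0$ under (A) and $\bar\sigma=\max\{\sigma_0,64\nu_1\}$ under (B). Then $\sigma_k\le\bar\sigma$, and there are at most $\log_2(\bar\sigma/\sigma_0)$ doublings.

By the *data* we mean $\nu_1,\nu_3,\nu_4,\alpha,\chi,\sigma_0,c_1$ and the scalar parameters of Algorithm 1. The letter $C$ denotes positive constants that depend only on the data. In particular, they do not depend on $n$ or $F$.

**Theorem 2.** *Let Assumptions 1–5, 7 and 8 hold, with $w\le\frac12$ and $\gamma\le1/(2\sqrt\chi)$. Set*

$$p=\frac{4+3\alpha}{2+2\alpha},$$

*so that $p=7/4$ for a Lipschitz Hessian.*

*(i) The iterates of Algorithm 1 satisfy*

$$\sum_k\min\{1,\|g_k\|\}^p\le C(1+F). \tag{7}$$

*Hence, for every $\epsilon\in(0,1]$, at most $C(1+F)\epsilon^{-p}$ indices of the entire run have $\|g_k\|>\epsilon$.*

*Suppose further that the run is infinite, and let $f_\infty=\lim f_k$.*

*(ii) Suppose that a nonnegative, increasing, concave, differentiable function $\psi$ on an interval $(0,r)$ satisfies*

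$$\psi'(f_k-f_\infty)\,\|g_k\|\ge1\quad\text{for all large }k. \tag{8}$$

*Then $x_k$ converges to a stationary point and $\sum_k\|g_k\|^{p-1}<\infty$.*

*(iii) If $\|g_k\|^2\ge2\mu(f_k-f_\infty)$ for some $\mu>0$ and all large $k$, then*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\exp\big(-c_4\sqrt{\mu/\bar\sigma}\big),$$

*where $c_4>0$ depends only on $\chi,\gamma,w,r_0,c_1$.*

Condition (8) holds when $f$ is real analytic or semialgebraic and the iterates are bounded. It is then the uniform Kurdyka–Łojasiewicz inequality near the compact set of cluster points [2, Lemma 6]. For $\alpha=1$, parts (i) and (ii) give $\min_{i\le k}\|g_i\|=o(k^{-4/7})$ and $o(k^{-4/3})$, respectively. By (6), all bounds hold for $\tilde g_k$ too.

The proof has two parts. Long stretches without a restart build up speed and decrease $f$ quickly (Lemma 1). Many restarts at comparable gradient norms cannot occur in a region where $f$ is nearly quadratic (Lemmas 2–4). The hypotheses of Theorem 2 are in force from now on.

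**Epochs.** The restarts divide the iterations into *epochs* $e=0,1,\dots$, each of which is finite by Theorem 1 and (6). Let $G_e$ be the gradient norm at the start of epoch $e$, let $K_e$ be its number of accepted steps, and let $D_e$ be its decrease in $f$. If the algorithm stops after epoch $e$, put $G_{e+1}=0$.

In an epoch with $K$ accepted steps, denote the distinct iterates by $z_1,\dots,z_{K+1}$. The model centers are

$$y_1=z_1,\qquad y_j=z_j+\theta_j(z_j-z_{j-1}),\qquad\theta_j=\frac{j-1}{j+1}.$$

The *length* of the epoch is $\ell_e=\sum_{j=1}^K(\|y_j-z_j\|+\|z_{j+1}-y_j\|)$.

**Lemma 1.** *There are $\Delta_*>0$ and $G_*\in(0,1]$, depending only on the data, with the following properties.*

*(a) $\Delta_k\ge\Delta_*$ for all $k$. Epoch $e$ has at most $CK_e$ iterations, and only finitely many iterations are rejected.*

*(b) $G_{e+1}\le CG_e$ and $D_e\ge c_3G_e\ell_e$, where $c_3=\gamma\min\{w,r_0c_1/(2\chi)\}$.*

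*(c) If $G_e>G_*$, then $\ell_e\ge K_e/C$. If $G_e\le G_*$, all steps of the epoch are full steps and*

$$\ell_e\ge K_e\min\Big\{\frac{\gamma K_eG_e}{12\chi\bar\sigma},\frac{\sqrt{G_e}}C\Big\}. \tag{9}$$

*Proof.* The predicted reduction is positive, so $\|s_k\|\le2\|\tilde g_k\|/\sigma_k$. Assumptions 3 and 4 then give

$$m_k(0)-m_k(s_k)\ge\frac{c_1}{2\chi}\|\tilde g_k\|\|s_k\|\ge\frac{c_1\sigma_0}{4\chi}\|s_k\|^2. \tag{10}$$

(a) At an iteration without a doubling, both (A) and (B) imply

$$s_k^\top\nabla^2f(\tilde x_{k+1})s_k\le s_k^\top B_ks_k+\nu_3\|s_k\|^{2+\alpha}.$$

Thus $f(\tilde x_{k+1}+s_k)\le m_k(s_k)+\nu_3\|s_k\|^{2+\alpha}$, and (10) gives $\tilde\rho_k\ge1-C\|s_k\|^\alpha$. Below a threshold fixed by the data, the radius can therefore shrink only at a doubling. This gives $\Delta_*$. At most $\log_\eta(\Delta_+/\Delta_*)$ rejections can occur consecutively. Since $s_k\to0$ in an infinite run, rejections eventually cease.

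(b) By (6), $G_{e+1}\le(1+2\nu_1/\sigma_0)G_e/\gamma$. A momentum displacement $d$ decreases $f$ by at least $w\gamma G_e\|d\|$. By (6) and (10), an accepted step $s$ decreases it by at least $r_0c_1\gamma G_e\|s\|/(2\chi)$. Summing gives the bound on $D_e$.

(c) Put $G_*=\min\{1,\gamma\sigma_0\Delta_*\}$. The predicted reduction is at most $\|\tilde g_k\|\|s_k\|$. If $G_e>G_*$, Assumption 3 therefore yields

$$\|s_k\|\ge c_1\min\{\Delta_*,\gamma G_*/(\chi\bar\sigma)\},$$

which proves the first claim.

Now let $G=G_e\le G_*$. Then $\|B_k^{-1}\tilde g_k\|\le G/(\gamma\sigma_0)\le\Delta_*$, so all steps are full. Let $\|v\|_j=(v^\top Mv)^{1/2}$, where $M$ is the matrix $M_k$ used at $y_j$. Put

$$V_j=\|z_{j+1}-z_j\|_j,\qquad\zeta=\frac{\gamma}{\bar\sigma\sqrt\chi}.$$

We have $V_1\ge\zeta G$. For $j\ge2$, write $d=y_j-z_j$, so that $z_{j+1}-z_j=d-\sigma^{-1}M^{-1}\nabla f(y_j)$ with $\sigma\le\bar\sigma$. Taking the $M$-inner product with $d/\|d\|_j$ and using (5), we obtain

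$$V_j\ge\theta_j\|z_j-z_{j-1}\|_j+\zeta G. \tag{11}$$

In particular all $V_j\ge\zeta G$, and so $\|y_j-y_{j-1}\|\le G/(\gamma\sigma_0)+V_{j-1}\le CV_{j-1}$. By Assumption 8, (11) implies

$$V_j\ge\theta_jV_{j-1}-C_1V_{j-1}^2+\zeta G,\qquad V_j\ge\frac{V_{j-1}}{3\sqrt\chi}, \tag{12}$$

where $C_1>0$ depends only on the data. We claim that

$$V_j\ge U_j:=\min\Big\{\frac{j\zeta G}6,\ \sqrt{\frac{\zeta G}{18\chi C_1}}\Big\}.$$

This holds for $j=1$. If $C_1V_{j-1}^2>\zeta G/2$, it follows from the second inequality in (12). Otherwise, the first inequality and the induction hypothesis give

$$V_j\ge\Big(1-\frac2{j+1}\Big)U_{j-1}+\frac{\zeta G}2\ge U_{j-1}+\frac{\zeta G}6\ge U_j.$$

Finally, $U_j\ge(j/K)U_K$, so $\ell_e\ge\chi^{-1/2}\sum_jV_j\ge KU_K/(2\sqrt\chi)$. This is (9). □

**Comparison with a quadratic.** Negative curvature can amplify errors exponentially. We avoid this by letting the comparison sequence have a different initial value, as in shadowing arguments for hyperbolic systems [3].

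**Lemma 2.** *Let $H\preceq I$ be symmetric and let $\omega_1,\dots,\omega_m\in[0,1]$. Suppose that $u_1=0$ and*

$$u_{l+1}=\omega_l(I-H)u_l-b_l,\qquad b_{l+1}=b_l+Hu_{l+1}+\xi_l\qquad(1\le l\le m). \tag{13}$$

*Then (13) with all $\xi_l$ replaced by zero has a solution $(\hat u_l,\hat b_l)$ such that $\hat u_1=0$ and*

$$\|b_l-\hat b_l\|\le\sum_{h=1}^m\|\xi_h\|\qquad(1\le l\le m+1).$$

*Proof.* By diagonalization and Minkowski's inequality, it suffices to treat a scalar $H=\lambda\le1$.

Let $0\le\lambda\le1$, and choose $\hat b_1=b_1$. For a step with $\xi_l=0$, put $d=\omega_lu_l$ and $a=b_l+\lambda d$. Then $u_{l+1}=d-a$ and $b_{l+1}=(1-\lambda)a$, so

$$b_l^2+\lambda d^2-b_{l+1}^2-\lambda u_{l+1}^2=\lambda^2d^2+\lambda(1-\lambda)a^2\ge0.$$

Thus $b_l^2+\lambda u_l^2$ does not increase at such a step. A single error $\xi_h$ therefore changes each later $b_l$ by at most $|\xi_h|$. Superposition finishes this case.

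Let $\lambda<0$. Steps without error preserve the two cones

$$\mathcal C_+=\{b\ge0,\ u\le0\},\qquad\mathcal C_-=\{b\le0,\ u\ge0\}.$$

Moreover, $b$ is nondecreasing in $\mathcal C_+$ and nonincreasing in $\mathcal C_-$. In particular, $\hat b_1=1$ gives $\hat b_{m+1}\ge1$, so there is a unique $\hat b_1$ for which $\hat b_{m+1}=b_{m+1}$. Choose this value. By superposition, it remains to prove $|b_l|\le1$ for the solution with $b_{m+1}=0$ and a single error $\xi_h=1$.

For that solution, $b_1\ge0$ would imply $b_{m+1}\ge1$. Hence

$$b_h\le\dots\le b_1<0,\qquad u_{h+1}\ge0,\qquad b_{h+1}\le b_h+1.$$

If $b_{h+1}<0$, the invariance of $\mathcal C_-$ would give $b_{m+1}<0$. So $0\le b_{h+1}\le1$ and $b_h\ge-1$.

Now let $h<l\le m$ and $b_l\ge0$. If $u_{l+1}<0$, then $b_{l+1}>0$ and the state lies in $\mathcal C_+$, which contradicts $b_{m+1}=0$. Thus $u_{l+1}\ge0$ and $b_{l+1}\le b_l$. The invariance of $\mathcal C_-$ again forces $b_{l+1}\ge0$. By induction, all remaining terms lie in $[0,1]$. □

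Over one epoch, an error-free solution of (13) has the form $\hat b_j=P_j(H)\hat b_1$, where

$$P_1=1,\qquad P_{j+1}(\lambda)=(1-\lambda)\big[P_j(\lambda)+\theta_j(P_j(\lambda)-P_{j-1}(\lambda))\big].$$

The value of $P_0$ is irrelevant because $\theta_1=0$.

**Lemma 3.** *Let $J\ge2$ and $1\le j\le J$. Then $|P_J|\le1$ on $[0,1]$, $P_J\ge1$ on $(-\infty,0)$, and*

$$(P_j(\lambda)-1)^2\le8\,|1-P_J(\lambda)^2|\qquad\text{for all }\lambda\le1.$$

*Proof.* The recursion gives

$$P_{j+1}-P_j=(1-\lambda)\theta_j(P_j-P_{j-1})-\lambda P_j. \tag{14}$$

For $\lambda\le0$ it follows that $1\le P_j\le P_J$, which proves the claims.

Let $\lambda=\sin^2\phi$ with $0<\phi\le\pi/2$. The numbers $Q_j=jP_j$ satisfy $Q_0=0$, $Q_1=1$ and $Q_{j+1}=\cos^2\phi\,(2Q_j-Q_{j-1})$. Hence

$$P_j=\cos^{j-1}\phi\,\frac{\sin j\phi}{j\sin\phi},\qquad|P_j|\le1.$$

If $J^2\lambda\ge2$, then $P_J^2\le\frac12$ and $(P_j-1)^2\le4$, as required.

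If $J^2\lambda<2$, then $\phi<\pi/4$, so $\phi\le\frac{\pi}{2\sqrt2}\sin\phi$ and $J\phi<\pi/2$. Since $\cos x\le1-x^2/3$ for $|x|\le\pi/2$,

$$0\le P_J\le\frac1J\sum_{i=0}^{J-1}\cos\big((J-1-2i)\phi\big)\le1-\frac{(J^2-1)\phi^2}9\le1-\frac{J^2\lambda}{12}.$$

By (14), $|P_{j+1}-P_j|\le j\lambda$, so $|P_j-1|\le J^2\lambda/2<1$. Therefore $(P_j-1)^2\le J^2\lambda/2\le6(1-P_J^2)$. □

**Peaks of the gradient norm.** Put

$$\tau=\frac1{1+\alpha},\qquad N=\lceil4\cdot10^6\chi\rceil.$$

Call epoch $e$ a *peak* if $G_i\le2G_e$ for all epochs $i$ with $|i-e|\le N$.

**Lemma 4.** *There is $\delta\in(0,G_*/2]$, depending only on the data, with the following property. Let $e\ge N$ be a peak with $G_e\le\delta$, and suppose that no epoch $i$ with $|i-e|\le N$ contains a doubling. Then one of these epochs satisfies*

$$G_i\ge G_e/C\qquad\text{and}\qquad\ell_i>\delta G_e^\tau.$$

*Proof.* Write $G=G_e$. Let $i_-$ be the largest $i<e$ such that $i=e-N$ or $G_i<G/(4\sqrt\chi)$. Let $i_+$ be the smallest $i>e$ such that $i=e+N$ or $G_i<G/(4\sqrt\chi)$. We call the epochs $i_-\le i<i_+$ the *window*. By Lemma 1(b), each of them has $G_i\ge G/C$. By Lemma 1(c), all their steps are full.

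Assume that every epoch of the window has length at most $\delta G^\tau$. We derive a contradiction for small $\delta$. The total length of the window is at most

$$R=2N\delta G^\tau,\qquad\text{where}\quad R\le2N\delta,\quad R^{1+\alpha}=(2N\delta)^{1+\alpha}G.$$

Take $\delta$ so small that $R<\min\{1,\Delta_*\}$. In this proof $C$ does not depend on $\delta$. The symbol $o(G)$ denotes a quantity of norm at most $\kappa(\delta)G$, where $\kappa$ depends only on the data and $\kappa(\delta)\to0$ as $\delta\to0$.

*Step 1: linearization.* Let $\bar x$ be the first point of epoch $e$, and let $\sigma S^2$ be the model matrix there, with $S$ the positive square root of the corresponding $M_k$. The scale $\sigma$ is constant in the window. Define

$$h(x)=S^{-1}\nabla f(x),\qquad H=\sigma^{-1}S^{-1}\nabla^2f(\bar x)S^{-1}.$$

Then $\|h(x)\|\le\|\nabla f(x)\|\le\sqrt\chi\|h(x)\|$. All iterates, model centers and trial momentum segments of the window lie within $2R$ of $\bar x$. On that ball,

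$$\|h(x)-h(x')-\sigma HS(x-x')\|\le CR^\alpha\|x-x'\|. \tag{15}$$

In particular, $h$ is affine there up to $o(G)$.

Number the distinct iterates of the whole window $z_1,\dots,z_{m+1}$. Write the model centers as $y_l=z_l+\omega_l(z_l-z_{l-1})$, where $\omega_l=0$ at restart points, including $l=1$ and $l=m+1$. For $l\le m$, let $T_l=SM^{-1}S$, with $M$ the matrix $M_k$ used at $y_l$, and put $T_{m+1}=T_m$. Assumption 8 gives

$$\|T_l-I\|\le CR,\qquad\|T_{l+1}-T_l\|\le C\|y_{l+1}-y_l\|.$$

Set

$$u_1=0,\qquad u_l=\sigma S(z_l-z_{l-1})\ \ (l\ge2),\qquad a_l=T_lh(y_l),\qquad b_l=a_l-\omega_lHu_l.$$

Since $\|h\|\le G+CR$ on the ball,

$$a_l=h(y_l)+o(G),\qquad b_l=h(z_l)+o(G). \tag{16}$$

The steps are full, so $\sigma S(z_{l+1}-y_l)=-a_l$ and $u_{l+1}=\omega_lu_l-a_l$. Hence (13) holds with

$$\xi_l=b_{l+1}-(I-H)a_l=a_{l+1}-a_l-\sigma HS(y_{l+1}-y_l).$$

By (15) and the bounds on $T_l$, we have $\|\xi_l\|\le C(G+R^\alpha)\|y_{l+1}-y_l\|$. Therefore $\sum_l\|\xi_l\|=o(G)$.

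*Step 2: the comparison sequence.* Let $\Pi$ be the spectral projector of $H$ for the eigenvalues at most $1$. We claim that

$$\|(I-\Pi)b_l\|\le\tfrac1{30}\|\Pi b_l\|+o(G). \tag{17}$$

Under (A), $\Pi=I$. Under (B), the absence of doublings gives $\|h(z_{l+1})-h(y_l)\|\le\|a_l\|/32$. By (15),

$$\|Ha_l\|\le\|a_l\|/32+o(G).$$

Now $b_{l+1}=(I-H)a_l+o(G)$, and $|1-\lambda|\le\lambda$ for $\lambda>1$. It follows that

$$\|(I-\Pi)b_{l+1}\|\le\tfrac1{32}\|a_l\|+o(G),\qquad\|a_l\|\le\|\Pi b_{l+1}\|+\tfrac2{32}\|a_l\|+o(G).$$

These two inequalities prove (17) for all indices except the first. For $b_1=a_1$, use $\|(I-\Pi)a_1\|\le\|Ha_1\|$.

Apply Lemma 2 on the range of $\Pi$. Together with (16) and (17), it gives an error-free solution with

$$\|h(z_l)-\hat b_l\|\le\tfrac1{30}\|\hat b_l\|+o(G)\qquad(1\le l\le m+1). \tag{18}$$

For a vector $b$ in the range of $\Pi$, let $b^+$ and $b^-$ be its components for the eigenvalues in $[0,1]$ and in $(-\infty,0)$. Put

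$$\Psi(b)=\|b^+\|^2-\|b^-\|^2.$$

Let $q$ and $q'$ be the values of $\hat b$ at the start and at the end of an epoch of the window. Lemma 3 gives

$$\|q'^+\|\le\|q^+\|,\qquad\|q'^-\|\ge\|q^-\|,\qquad\|\hat b_l-q\|^2\le8\big(\Psi(q)-\Psi(q')\big) \tag{19}$$

for every iterate $z_l$ of that epoch, including the last.

*Step 3: a restart decreases $\Psi$.* We claim that

$$\|q\|\ge\frac G{2\sqrt\chi}\quad\Longrightarrow\quad\Psi(q)-\Psi(q')\ge\frac{\|q\|^2}{8\cdot10^4}. \tag{20}$$

Suppose this fails for epoch $i$. By (19), $\|\hat b_l-q\|\le\|q\|/100$ throughout the epoch. By (18),

$$\|h(z_l)-q\|\le0.044\|q\|+o(G).$$

Let $d$ be the trial displacement that was refused at the end of the epoch. Each model center after the first, and each point $z$ of the refused segment, has the form $(1+t)z_l-tz_{l-1}$ with $t\in[0,1]$. Recall that $h$ is affine up to $o(G)$, and note that $3\cdot0.044<\frac17$. For small $\delta$, all vectors $a_l$ of the epoch and all these vectors $h(z)$ therefore lie within $\|q\|/7$ of $q$.

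The recursion for $u_l$ shows that $-Sd$ is a positive multiple of a convex combination $\bar a$ of those $a_l$. Thus $\|\bar a-q\|\le\|q\|/7$, and

$$\tfrac47\|q\|\le\|\bar a\|-\|h(z)-\bar a\|\le\frac{h(z)^\top\bar a}{\|\bar a\|}\le\tfrac87\|q\|.$$

Consequently, along the entire refused segment,

$$\tfrac47\|q\|\|Sd\|\le-\nabla f(z)^\top d\le\tfrac87\|q\|\|Sd\|. \tag{21}$$

Integrating (21) gives the Armijo inequality, because $w\le\frac12$. Also $\|d\|\le R<\Delta_*$, so (4) holds. Moreover, $\frac67\|q\|\le G_i\le\frac87\sqrt\chi\|q\|$. Hence

$$-\nabla f(z)^\top d\ge\frac{G_i\|d\|}{2\sqrt\chi},\qquad\|\nabla f(z)\|\le\tfrac87\sqrt\chi\|q\|\le\tfrac43\sqrt\chi\,G_i.$$

Since $\gamma\le1/(2\sqrt\chi)$, test (5) holds too. Then $d$ would not have been refused. This proves (20).

*Step 4: conclusion.* Because $e$ is a peak, (18) gives $|\Psi|\le5G^2$ at every restart point of the window, for small $\delta$. So $\Psi$ decreases by at most $10G^2$ across the window. At $\bar x$, (18) gives $\|\hat b\|\ge G/\sqrt{2\chi}$. One of $\|\hat b^+\|$ and $\|\hat b^-\|$ is therefore at least $G/(2\sqrt\chi)$ there.

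In the first case, (19) gives $\|\hat b\|\ge G/(2\sqrt\chi)$ at all earlier restart points of the window. By (18), the gradient norms at those points are at least $G/(4\sqrt\chi)$, so $i_-=e-N$. In the second case the same holds at all later restart points, so $i_+=e+N$.

In either case, (20) applies to $N$ epochs. They decrease $\Psi$ by at least

$$\frac{NG^2}{3.2\cdot10^5\chi}>10G^2,$$

which is a contradiction. □

*Proof of Theorem 2.* Fix $t\in\{0,1\}$ and put

$$\Gamma_e=\min\{G_e,\delta\},\qquad W_t=\sum_eG_e^t\ell_e.$$

We first show that

$$\sum_e\Gamma_e^{t+\tau}\le C(1+W_t). \tag{22}$$

Call an epoch *terminal* if $G_e>\delta$ or if it is a peak. There are three kinds.

- If $G_e>\delta$, Lemma 1(c) gives $\ell_e\ge1/C$, so $\Gamma_e^{t+\tau}\le CG_e^t\ell_e$.
- At most $C$ peaks have $e<N$ or lie within $N$ epochs of a doubling. Each contributes at most $1$.
- For every other peak, Lemma 4 gives $\Gamma_e^{t+\tau}\le CG_i^t\ell_i$ for some $i$ with $|i-e|\le N$. Each $i$ is used at most $2N+1$ times.

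The terminal epochs thus contribute at most $C(1+W_t)$ to (22).

From a nonterminal epoch, move to an epoch within distance $N$ whose gradient norm is more than twice as large. Repeating this leads to a terminal epoch $e'$. If it takes $m$ moves from $e$, then $|e-e'|\le Nm$ and $\Gamma_e\le2^{1-m}\Gamma_{e'}$. The nonterminal epochs assigned to $e'$ therefore contribute at most

$$\Gamma_{e'}^{t+\tau}\sum_{m\ge1}(2Nm+1)2^{(1-m)(t+\tau)}\le C\Gamma_{e'}^{t+\tau}.$$

This proves (22).

By Lemma 1(c), every epoch satisfies $K_e\le C\ell_e/\sqrt{\Gamma_e}$ or $K_e\le C\sqrt{\ell_e/\Gamma_e}$. We use $\Gamma_e\le1$ in the first case and the arithmetic–geometric mean inequality in the second. Both give

$$K_e\Gamma_e^{t+(1+\tau)/2}\le C\big(G_e^t\ell_e+\Gamma_e^{t+\tau}\big).$$

Note that $(1+\tau)/2=p-1$. Summing, and using (6), Lemma 1(a) and (22), we obtain

$$\sum_k\min\{1,\|g_k\|\}^{t+p-1}\le C(1+W_t). \tag{23}$$

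(i) Lemma 1(b) gives $W_1\le F/c_3$. Take $t=1$ in (23).

(ii) Let $F_e>0$ be the value of $f-f_\infty$ at the start of epoch $e$. For large $e$, concavity, (8) and Lemma 1(b) give

$$\psi(F_e)-\psi(F_{e+1})\ge\psi'(F_e)D_e\ge c_3\ell_e.$$

This is the classical Łojasiewicz argument, as in [1]. It shows that the total length $W_0$ is finite. So the iterates converge, and their limit is stationary by Theorem 1. Now take $t=0$ in (23).

(iii) For large $e$ we have $D_e\le G_e^2/(2\mu)$, and hence

$$\ell_e\le\frac{G_e}{2\mu c_3}. \tag{24}$$

If a sufficiently late epoch $e$ were a peak, Lemma 4 and (24) would give $\delta G_e^\tau<G_e/(\mu c_3)$. This is impossible, since $G_e\to0$ and $\tau<1$. Thus there are no late peaks, and for large $e$,

$$\sup_{i\ge e}G_i\le\tfrac12\sup_{i\ge e-N}G_i.$$

It follows that $G_e=O(2^{-e/N})$.

By (24), the minimum in (9) is attained by its first entry for large $e$. Therefore

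$$K_e\le\bar K:=\sqrt{\frac{6\chi\bar\sigma}{\gamma c_3\mu}}.$$

Rejections eventually cease, so (6) gives $\|g_k\|=O(2^{-k/(N\bar K)})$. This is the claim, with $c_4=N^{-1}\sqrt{\gamma c_3/(6\chi)}\,\ln2$. □

## 4 Examples

**Strict descent cannot replace (2).** Let $\varphi(t)=\exp(-t)$ for $t\ge0$ and $\varphi(t)=1-t+t^2/2$ for $t<0$. The function

$$f(t,u)=\varphi(t)+\sin^2(\pi t/2)\sin u$$

is bounded below and has a Lipschitz gradient and Hessian. Run the algorithm of [19] from $x_0=(0,0)$, with $\Delta_0=2$, $w\le\frac12$, $B_k=\exp(-2k)I$ and exact sub-problem solutions. Choose $\beta_1=1$ and $\beta_k=\frac12$ for $k\ge2$. By induction,

$$\tilde x_{k+1}=(2k,0),\qquad s_k=(1,0),\qquad\tilde\rho_k=2(1-\exp(-1))>1,\qquad x_{k+1}=(2k+1,0).$$

Every momentum displacement equals $(1,0)$. It is shorter than the radius, is a strict descent direction, and satisfies the Armijo condition. Assumptions 1–5 hold. Nevertheless,

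$$g_{k+1}=(-\exp(-2k-1),\,1),$$

so $\|g_k\|\ge1$ for all $k$.

**The acceleration is due to momentum.** Take $n=1$, $\beta_k\equiv0$, $B_k=\sigma\ge\nu_1$ and $\Delta_0\ge\sqrt{2\nu_1F}/\sigma$, with full steps. Assumption 8(A) holds, all ratios are at least $1$, and $x_{k+1}=x_k-f'(x_k)/\sigma$. Each part of Theorem 2 fails for this classical method.

1. Let $f(x)=1/\ln(3+x^2)$ and $x_0=2$. Then $x_k\uparrow\infty$. On $[2,\infty)$, $|f'|$ is decreasing and is asymptotic to $1/(2x\ln^2x)$. For every $r\in[1,2)$,
$$\sum_k|g_k|^r\ge\sigma\int_2^\infty|f'(x)|^{r-1}dx=\infty.$$
2. Let $f(x)=\sin^6x$, with $x_0>0$ small. Then $x_k\downarrow0$ and $x_{k+1}^{-4}-x_k^{-4}\to24/\sigma$. So $|g_k|$ has exact order $k^{-5/4}$, and $\sum_k|g_k|^{3/4}=\infty$.
3. Let $f(x)=\mu x^2/2$, with $\mu/\sigma$ small. The linear rate is exactly $1-\mu/\sigma$.

**Limitations.** The theorems concern the coefficient rule of Section 2, not every Armijo coefficient allowed in [19]. Theorem 2 does not cover unrestricted BFGS matrices, which need not satisfy Assumption 8. When $M_k=I$ the method is first-order, and the lower bound of [23] shows that the exponent $7/4$ in the dimension-free bound (7) is optimal. We claim no optimality among methods that evaluate Hessians. The constants in the proof are large and have not been optimized, and we report no numerical experiments.

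## 5 Conclusion

The angle hypothesis of Saavedra and Dalmau can be enforced by restarting, which gives $g_k\to0$ under their other five assumptions. For Lipschitz Hessians and the models and test constants of Theorem 2, the same rule lowers the summability exponent of the gradient sequence from $2$ to $7/4$. The exponent falls to $3/4$ under a Kurdyka–Łojasiewicz inequality, and the asymptotic linear rate is accelerated under a Polyak–Łojasiewicz inequality.

**Future work.** It remains open whether Theorem 2 survives when (5) is replaced by the angle condition (2) alone. A second question is whether the shifted BFGS updates of [19] admit a similar bound.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM Journal on Optimization, 16 (2005), pp. 531–547.

[2] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Mathematical Programming, 146 (2014), pp. 459–494.

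[3] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Mathematics 470, Springer, 1975.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *"Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions*, in International Conference on Machine Learning, 2017.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, 2022.

[6] R. Chan-Renous-Legoubin and C. W. Royer, *A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression*, EURO Journal on Computational Optimization, 10 (2022).

[7] F. E. Curtis, D. P. Robinson, and M. Samadi, *A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization*, Mathematical Programming, 162 (2017), pp. 1–32.

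[8] J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre, and I. Waldspurger, *Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization*, arXiv:2602.05504, 2026.

[9] Y. Jiang, C. Zhang, B. Jiang, and Y. Ye, *Accelerating trust-region methods: An attempt to balance global and local efficiency*, arXiv:2511.00680, 2025.

[10] C. Jin, P. Netrapalli, and M. I. Jordan, *Accelerated gradient descent escapes saddle points faster than gradient descent*, in Conference on Learning Theory, 2018.

[11] C. Josz, *Global convergence of the gradient method for functions definable in o-minimal structures*, Mathematical Programming, 202 (2023), pp. 355–383.

[12] S. Kassing and S. Weissmann, *Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality*, preprint, 2024.

[13] H. Li and Z. Lin, *Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity*, Journal of Machine Learning Research, 24(157) (2023), pp. 1–37.

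[14] N. Marumo and A. Takeda, *Parameter-free accelerated gradient descent for nonconvex minimization*, SIAM Journal on Optimization, 34 (2024), pp. 2093–2120.

[15] N. Marumo and A. Takeda, *Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians*, Mathematical Programming, 212 (2025).

[16] Y. Nesterov, *Gradient methods for minimizing composite functions*, Mathematical Programming, 140 (2013), pp. 125–161.

[17] B. O'Donoghue and E. Candès, *Adaptive restart for accelerated gradient schemes*, Foundations of Computational Mathematics, 15 (2015), pp. 715–732.

[18] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part II: Second-order convergence and asymptotic radius behaviour*, arXiv:2610.26137, 2026.

[19] J. Saavedra and O. Dalmau, *A momentum trust-region algorithm for unconstrained optimization*, preprint, August 2026.

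[20] G. A. Shultz, R. B. Schnabel, and R. H. Byrd, *A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties*, SIAM Journal on Numerical Analysis, 22 (1985), pp. 47–67.

[21] W. Su, S. Boyd, and E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights*, Journal of Machine Learning Research, 17(153) (2016), pp. 1–43. Source of the family of momentum coefficients to which $\theta_j$ belongs.

[22] C. Sirotenko, *On the universality of simple trust-region algorithms*, arXiv:2607.19647, 2026.

[23] D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, arXiv:2606.05438, 2026.
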